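# A short proof of the characterization of truthfulness with private capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with a *private capacity* can misreport both her cost per unit of work and the largest amount of work she can execute. The main theorem of Auletta, Penna and Persiano states that, with finitely many solutions, truthfulness for such agents is equivalent to two-cycle monotonicity. Their proof shortens cycles in a weighted graph and then applies Rochet's theorem. We give a direct proof, which defines the payments by a one-line recursion and checks them by a two-case induction.

The proof also corrects the statement. The equivalence holds as stated for bounded types. For unbounded types it can fail, and it becomes exact once we require that no workload but the smallest is assigned to arbitrarily large types. Exact min-max algorithms with fixed tie-breaking meet this requirement. For bounded types, we also extend the equivalence to infinitely many solutions.

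# 1 Introduction

A mechanism distributes work among selfish agents and pays them so that none of them gains by lying. A characterization of truthfulness tells the designer for which algorithms such payments exist, and the most direct way to prove one is to write the payments down. A small example shows what they must look like when capacities are private.

**Example 1 (buying at most two units)** A supplier has cost $t$ per unit and can produce at most $c$ units. The buyer orders two units if $c\ge 2$ and $t\le 3$, one unit if $1\le c<2$ and $t\le 1$, and nothing otherwise. The *threshold* of an order is the largest cost at which it is placed, so the thresholds for one and two units are $1$ and $3$.

The usual rule for agents without capacities [Mye81, AT01] pays for each additional unit at its threshold. Here it pays $1$ for one unit and $1+3=4$ for two. A supplier with $t=3$ and $c=2$ then loses money, and she prefers to hide her capacity. The remedy is to compare an order with *every* smaller order, and thus to pay

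$$\max\{0+3\cdot 2,\ 1+3\cdot 1\}=6$$

for two units. With this change no lie is profitable.

In this work we show that this remedy is all that is needed for the characterization of Auletta, Penna and Persiano [APP09, Theorem 12]. We pay for each workload the least amount that deters lies leading to *less* work. Two-cycle monotonicity then rules out the lies leading to *more* work (Theorem 5). The proof uses no graph, no cycles and no earlier result.

One qualification is unavoidable. As printed, with types ranging over all of $\Re^+$, the theorem of [APP09] is false: a threshold can be infinite, and then no payment is large enough (Theorem 8). We prove the exact statement. A function with finite range is truthful if and only if it is two-cycle monotone and every workload but the smallest has a finite threshold. This establishes the original equivalence for every function for which it is true, in particular whenever types are bounded (Corollary 7). The statement about cycles on which the original proof rests follows with no condition on the thresholds (Corollary 9).

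We then check that exact min-max algorithms with fixed tie-breaking have finite thresholds, so this application is unaffected (Section 3). Finally, for bounded types, we remove the assumption of finitely many solutions (Section 4).

**Connections with existing work.** The model and the two-cycle condition for it are from [APP09], whose proof is the only earlier one known to us. It builds a graph on the workloads, with edge lengths defined as infima. It then shows, by a case distinction and an $\epsilon$-argument, that the largest workload can be removed from any cycle. Finally, it obtains payments by extending the theorem of Rochet [Roc87], in the form of Gui *et al* [GMV04], to infinite costs. Our induction replaces all three steps. It uses two-cycle monotonicity for the same comparison of types as the second step does.

Threshold payments go back to Myerson [Mye81] and to Archer and Tardos [AT01]. Imposing the incentive constraints in one direction and verifying the others afterwards is a classical method in screening; see Moore [Moo84]. Our recursion can be read as Rochet's path construction restricted to the edges that decrease the work, which form no cycle. The running supremum of Section 4 is akin to the monotone envelope that Krähmer and Strausz [KS25] use for agents who can lie in only one direction.

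Iyengar and Kumar [IK08] and Malakhov and Vohra [MV09] design optimal auctions with private capacities that cannot be overstated. Here they can be, at no risk as long as the assigned work fits. The general sufficiency theorems for two-cycle monotonicity in [SY05, ABHM10, KL21] concern real-valued valuations. With infinite costs, even cycle monotonicity need not yield payments. Artstein-Avidan *et al* [ASW22] show, in the language of optimal transport, that the right condition is a bound on path lengths. Our threshold condition is an elementary condition of this kind.

## 1.1 The model

There is a finite set of solutions, and solution $x$ gives agent $i$ an amount of *work* $w_i(x)\ge 0$. The agent has a private *type* $t_i\ge 0$ and a private *capacity* $c_i$. Her cost is $t_i\cdot w_i(x)$ if $w_i(x)\le c_i$, and it is infinite otherwise. Each agent *bids* a type and a capacity. An algorithm picks a solution that respects the reported capacities, and each agent receives a real-valued payment. Her utility is her payment minus her true cost. The algorithm is *truthful* if some payments make the true bid optimal for every agent, whatever the others bid.

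### 1.1.1 Work functions

Payments can be chosen separately for each agent and for each vector of bids of the others. So we fix both, and consider the *work function* $f$ that maps the agent's bid to her work. Its domain $D$ is the set of possible bids. In [APP09] this is $\Re^+\times\Re^+$; we allow any nonempty set of nonnegative pairs. We always have $f(t,c)\le c$. We write $W$ for the range of $f$, call its elements *workloads*, and let $w_0=\min W$.

A lie that yields more work than the true capacity is never profitable. Hence an algorithm is truthful exactly when all its work functions are truthful in the following sense.

**Definition 2 (truthful)** *A work function $f$ is truthful if there is $p:D\to\Re$ such that, for all bids $(t,c)$ and $(t',c')$ with $f(t',c')\le c$,*

$$p(t,c)-t\cdot f(t,c)\ \ge\ p(t',c')-t\cdot f(t',c'). \tag{1}$$

### 1.1.2 Monotonicity and thresholds

Let $w=f(t,c)$ and $w'=f(t',c')$. Two-cycle monotonicity asks that $(t-t')(w'-w)\ge 0$ whenever $w'\le c$ and $w\le c'$. By symmetry it suffices to consider $w<w'$, and then $w\le c'$ is automatic. This gives the following form.

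**Definition 3 (two-cycle monotone)** *A work function $f$ is two-cycle monotone if, for all bids $(t,c)$ and $(t',c')$,*

$$f(t,c)<f(t',c')\le c\quad\Longrightarrow\quad t'\le t. \tag{2}$$

This is the condition of [APP09, Fact 13 and Corollary 14]. (In Definition 9 of that paper, the two capacity inequalities are misprinted as their negations.)

**Definition 4 (thresholds)** *The threshold of a workload $w$ is*

$$\tau(w):=\sup\{t \mid f(t,c)=w \text{ for some } c\}.$$

*The function $f$ has finite thresholds if $\tau(w)<\infty$ for every workload $w>w_0$.*

# 2 A direct proof of the characterization

**Theorem 5** *A work function with finite range is truthful if and only if it is two-cycle monotone and has finite thresholds.*

PROOF. (*If.*) Let $v$ and $y$ range over $W$. Define a price for each workload, in increasing order, by $q(w_0):=0$ and

$$q(y):=\max_{v<y}\ \{q(v)+\tau(y)\cdot(y-v)\}\qquad\text{for } y>w_0. \tag{3}$$

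These prices are finite, and we pay $p(t,c):=q(f(t,c))$.

Fix a true bid $(t,c)$, and let $w=f(t,c)$ and $u(y)=q(y)-t\cdot y$. Subtracting $t\cdot y$ from (3) gives

$$u(y)=\max_{v<y}\ \{u(v)+(\tau(y)-t)(y-v)\}\qquad\text{for } y>w_0. \tag{4}$$

Condition (1) says that $u(y)\le u(w)$ for every workload $y\le c$. We prove this by induction on $y$, the case $y=w$ being trivial.

1. ($y<w$.) By definition $\tau(w)\ge t$, so (4) applied to $w$ gives $u(w)\ge u(y)$.

2. ($w<y\le c$.) By (2), every bid that receives $y$ has type at most $t$, so $\tau(y)\le t$. Then (4) and the induction hypothesis give $u(y)\le\max_{v<y}u(v)\le u(w)$.

(*Only if.*) Let $p$ satisfy (1). Two bids with the same work $w$ can imitate each other, so they receive the same payment, say $\pi(w)$. Let $w=f(t,c)<w'=f(t',c')$. Since $w\le c'$, the second bid can imitate the first, and (1) gives

$$t'\cdot(w'-w)\le \pi(w')-\pi(w). \tag{5}$$

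Taking $w=w_0$ shows that $\tau(w')$ is finite. If also $w'\le c$, the first bid can imitate the second, so $\pi(w')-\pi(w)\le t\cdot(w'-w)$. Together with (5) this gives $t'\le t$. □

**Remark 6** The prices (3) are the least possible, given the price of $w_0$. Indeed, by (5), any truthful prices satisfy $\pi(y)\ge\pi(v)+\tau(y)(y-v)$ for $v<y$. Hence $\pi(y)-\pi(w_0)\ge q(y)$ by induction.

The condition on the thresholds is often automatic.

**Corollary 7** *Let $f$ have finite range. Suppose that the types are bounded, or that some bid with capacity at least $\max W$ receives work $w_0$. Then $f$ is truthful if and only if it is two-cycle monotone.*

PROOF. In the first case all thresholds are finite. In the second, (2) bounds $\tau(w)$, for every $w>w_0$, by the type of the given bid. □

## 2.1 Finite thresholds are needed

**Theorem 8** *On the domain $\Re^+\times\Re^+$ there is a two-cycle monotone work function with two workloads that is not truthful.*

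PROOF. Give the agent a unit job whenever it fits: $f(t,c)=1$ if $c\ge 1$, and $f(t,c)=0$ otherwise. The premise of (2) never holds, so $f$ is two-cycle monotone. By (5), truthful prices would satisfy $t\le\pi(1)-\pi(0)$ for every $t$, which is impossible. □

To locate the gap in [APP09], recall that the edge $w\to w'$ of its graph has length

$$\delta_{ww'}=\inf\{t\cdot(w'-w)\mid f(t,c)=w \text{ for some } c\ge w'\},$$

with $\inf\emptyset=+\infty$. For the function above, $\delta_{01}=+\infty$ and $\delta_{10}=-\infty$. The original argument overlooks edges of length $-\infty$, for which the constraint $\pi(w')-\pi(w)\le\delta_{ww'}$ has no real solution. Its conclusion about cycles is correct, and it follows from Theorem 5 (see Appendix A).

**Corollary 9** *If $f$ is two-cycle monotone, with finite thresholds or not, then every cycle with no edge of length $+\infty$ has nonnegative length.*

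# 3 Min-max problems

We show that the exact mechanisms of [APP09, Theorem 15] survive the correction. The tie-breaking argument below is the one used there, following [AT01]. We add the bound on the thresholds.

**Theorem 10** *Fix a finite ordered set of solutions, and assume that for every possible bid vector some solution respects the capacities. The algorithm that returns the first minimizer of $\max_i t_i\cdot w_i(x)$ among these solutions is truthful.*

PROOF. Fix agent $i$ and the other bids. Let $M(x)$ be the largest cost of another agent under $x$ (zero if there is none). The objective is $g_t(x)=\max\{t\cdot w_i(x),M(x)\}$. Let the bids $(t,c)$ and $(t',c')$ yield solutions $x$ and $x'$, with works $w<w'$. We may assume $t'>0$, since $t'=0$ violates neither condition of Theorem 5.

As $w\le c'$, solution $x$ is available on the second bid. Therefore

$$t'w<t'w'\le g_{t'}(x')\le g_{t'}(x)=\max\{t'w,M(x)\}.$$

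So $g_{t'}(x)=M(x)$ and $t'\le M(x)/w'$. Keeping the first bid fixed, with $w=w_0$, shows that the thresholds are finite.

Now suppose that (2) fails, that is, $w'\le c$ and $t<t'$. Then $x'$ is available on the first bid, and

$$M(x)\le g_t(x)\le g_t(x')\le g_{t'}(x')\le g_{t'}(x)=M(x).$$

Thus $x$ and $x'$ are both optimal on both bids. Each must then precede the other in the fixed order, a contradiction. □

# 4 Infinitely many workloads

When work is divisible, the range $W$ may be infinite and the recursion (3) is not available. For bounded types an integral takes its place, and the same two cases apply.

**Theorem 11** *If the types are bounded, a work function with arbitrary range $W\subseteq[0,\infty)$ is truthful if and only if it is two-cycle monotone.*

PROOF. The derivation of (2) from (1) in Theorem 5 did not use that $W$ is finite. For the converse, define for $y\in W$ and $0\le z\le y$

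$$\theta(z,y):=\sup\{\tau(v)\mid v\in W,\ z\le v\le y\},\qquad q(y):=\int_0^y\theta(z,y)\,dz.$$

The integrand is bounded and nonincreasing in $z$, so $q(y)$ is a real number. We pay $q(f(t,c))$.

Fix a true bid $(t,c)$ and let $w=f(t,c)$. The utility of a workload $y\le c$ is

$$u(y)=\int_0^y(\theta(z,y)-t)\,dz.$$

1. ($y<w$.) On $[0,y]$ we have $\theta(z,y)\le\theta(z,w)$. On $(y,w]$ we have $\theta(z,w)\ge\tau(w)\ge t$. Hence $u(y)\le u(w)$.

2. ($w<y\le c$.) By (2), every workload $v\in(w,y]$ satisfies $\tau(v)\le t\le\tau(w)$. So $\theta(z,y)=\theta(z,w)$ on $[0,w]$, and $\theta(z,y)\le t$ on $(w,y]$. Hence $u(y)\le u(w)$. □

# A Proof of Corollary 9

Let $w_1\to\cdots\to w_m\to w_{m+1}=w_1$ be a cycle with no edge of length $+\infty$. For each $j$, choose any bid $(t_j,c_j)$ with $f(t_j,c_j)=w_j$ and $c_j\ge w_{j+1}$. The restriction of $f$ to these finitely many bids is two-cycle monotone and has finite thresholds. By Theorem 5, there are prices $q$ with

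$$t_j\cdot(w_{j+1}-w_j)\ge q(w_{j+1})-q(w_j)\qquad\text{for all } j.$$

Summing over $j$ gives $\sum_j t_j\cdot(w_{j+1}-w_j)\ge 0$. The bids were chosen independently of one another, so taking the infimum over each of them gives $\sum_j\delta_{w_jw_{j+1}}\ge 0$. □
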